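\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Symn}{\mathcal{S}^{n\times n}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bQ}{\bm{Q}}
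\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bmu}{\bm{\mu}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}

\title{The Convexity Threshold of an Eigenvalue Constraint Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many linear measurements are needed to detect the non-convexity of a set of symmetric matrices defined by linear inequalities on the ordered eigenvalues. For every such set whose convex hull restricts more than the trace, we give an exact formula for the largest $p$ such that all linear images in $\R^p$ are convex. The formula is read from the ties in the cost vector of a linear program. It contains the convexity theorems of Dines, Brickman, Au-Yeung--Poon, Au-Yeung--Tsing and Barvinok--Pataki for real matrices as special cases. The threshold takes every positive integer value except three. Convexity of the set can be decided in polynomial time, yet deciding whether all of its three-dimensional images are convex is coNP-complete. When the hypothesis on the convex hull is dropped, a single inequality can produce a threshold governed by the Radon--Hurwitz numbers.
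\end{abstract}

\section{Introduction}
Many non-convex matrix problems are tractable because they depend on the matrix through only a few linear measurements. A feasible region may be far from convex while its image under those measurements is convex, and in that case nothing is lost by passing to the convex hull. This phenomenon is well understood for rank constraints and for matrices with a prescribed spectrum. Both are particular systems of linear inequalities on the eigenvalues, so it is natural to ask what happens for an arbitrary system.

Garner, Lerman and Zhang \cite{GLZ} studied optimization over the eigenvalue constraint set
\[
\cS=\cS_{\bl}(\bA,\bb):=\left\{\bX\in\Symn \;|\; \bA\bl(\bX)\leq\bb\right\}.
\]
Here $\Symn$ is the space of real symmetric matrices of order $n$, $\bA\in\R^{m\times n}$, $\bb\in\R^m$, and $\bl(\bX)$ lists the eigenvalues from largest to smallest. They displayed the non-convexity of $\cS$ by plotting its slices. They also showed that a linear objective is insensitive to this non-convexity, since it can be minimized by one linear program. We study the range between these two observations through the model
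\begin{align}\label{eqn:model}\tag{SCO-$p$}
\min&\; f(\cL(\bX))\\
\text{s.t.}&\; \bA\bl(\bX)\leq\bb \nonumber\\
&\; \bX\in\Symn,\nonumber
\end{align}
where $\cL:\Symn\to\R^p$ is linear and $f:\R^p\to\R\cup\{+\infty\}$. The model covers feasibility problems with $p$ affine equations and least-squares problems with $p$ residuals. If $\cL(\cS)$ is convex, then replacing $\cS$ by its convex hull preserves the optimal value for every $f$. Our question is the value of the {\it convexity threshold}
\[
\tau(\bA,\bb):=\sup\left\{p \;|\; \cL(\cS)\text{ is convex for every linear }\cL:\Symn\to\R^p\right\}.
\]

\subsection{Literature Review}
Two families of constraints have classical answers. The first consists of positive semidefinite matrices of rank at most $k$. Dines \cite{Dines} proved that planar images are convex when $k=1$, and the rank bound of Barvinok \cite{Bar95} and Pataki \cite{Pataki} gives convexity for $p\leq k(k+3)/2$. If the trace is also fixed, a dimension count loses one measurement. Brickman \cite{Brickman} for $k=1$, and Au-Yeung and Poon \cite{AP} in general, showed that it can be recovered when $n\geq k+2$. Barvinok \cite{Bar01} gave a topological proof of this improvement. The second family consists of matrices with a prescribed spectrum. Following Westwick's theorem for Hermitian matrices \cite{Westwick}, Au-Yeung and Tsing \cite{AT83,AT84} obtained convexity for $n\geq3$ with two measurements in the real case and three in the Hermitian case.

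For general eigenvalue constraints, linear optimization and projection are treated in \cite{GLZ,Gowda,IL}, and \cite{GLZ2} computes approximate KKT points in the presence of coordinate constraints. Zhao \cite{Zhao} described the convex hull of $\cS$, extending work of Kim, Tawarmalani and Richard \cite{KTR}. The hull is a spectral polyhedron in the sense of Sanyal and Saunderson \cite{SS}, and the faces of orthogonally invariant convex sets were analyzed by Lewis \cite{Lewis}.

The closest recent results are due to Li and Xie. For a closed domain whose closed convex hull contains no line, they show in \cite{LX1} that the extreme points of all relaxations with $p$ linear constraints are feasible exactly when every face of dimension at most $p$ lies in the domain. This condition is sufficient for the convexity of the images. It is not necessary, since it already fails in Brickman's theorem. In \cite{LX2} they derive rank bounds for a rank constraint combined with a convex spectral constraint. In another direction, Chandrasekaran, Duff, Rodriguez and Shu \cite{CDRS} prove exactness for a prescribed spectrum when the data span a noncrossing subspace. Their hypothesis concerns the measurements, which we leave arbitrary.

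\subsection{Contributions: An Exact Count}
We compute $\tau(\bA,\bb)$ for every system whose convex hull restricts more than the trace. This class includes all bounded constraint sets and all sets of positive semidefinite matrices of the form $\cS_{\bl}(\bA,\bb)$. To our knowledge, the threshold has not previously been studied as a function of $(\bA,\bb)$.

The answer, Theorem \ref{thm:main}, can be described as a test. Maximize an ordered cost vector over the feasible spectra, and average an optimal solution over each block of tied costs. Charge $\binom{k+1}{2}-1$ for each block of size $k$. Apart from one explicit exception, the threshold is the least total charge at which the averaged solution can be infeasible. The result is sharp for each individual constraint set, and the exception accounts for the restrictions on $n$ in the classical theorems.

Several consequences follow. We find the exact number of affine constraints under which the convex hull relaxation of a linear objective is always tight. We show that convexity of all three-dimensional images forces convexity of all four-dimensional images. We also prove that deciding whether $\tau\geq p$ is coNP-complete.

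Two ideas are adapted from the rank-constrained setting. The rounding procedure of Section \ref{sec:round} follows the pattern of rank reduction \cite{Bar95,Pataki,LX2}. The argument of Section \ref{sec:last} is inspired by Barvinok's comparison of a projective space with a sphere \cite{Bar01}.

\subsection{Organization}
Section \ref{sec:hull} collects facts about the convex hull and states the formula. Section \ref{sec:upper} constructs measurements with a non-convex image. Section \ref{sec:round} shows how to round points of the hull into $\cS$, and Section \ref{sec:last} gains one more measurement and finishes the proof. Section \ref{sec:eval} treats examples, complexity, and the need for our hypothesis. Section \ref{sec:conclusion} lists open problems. Two proofs are deferred to the Appendix.

Throughout, $n\geq2$, $N:=n(n+1)/2$ and $\R^n_{\geq}:=\{\bx\in\R^n \;|\; x_1\geq\cdots\geq x_n\}$. The inner product is $\langle\bX,\bY\rangle=\Tr(\bX\bY)$. We write $\diag(\bX)$ for the diagonal of a matrix and $\Diag(\bx)$ for the matrix with diagonal $\bx$ and zeros elsewhere. A {\it scalar matrix} is a multiple of $\bI$. Majorization $\bx\prec\by$ means that, for each $k$, the sum of the $k$ largest entries of $\bx$ is at most the corresponding sum for $\by$, with equality at $k=n$.

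\section{The Convex Hull and the Threshold}\label{sec:hull}
We assume $\cS\neq\emptyset$ and set
\[
\cP:=\{\bl\in\R^n_{\geq} \;|\; \bA\bl\leq\bb\},\qquad \cK:=\conv(\cS).
\]
Both $\cS$ and $\cK$ are invariant under orthogonal conjugation. The image $\cL(\cS)$ is convex if and only if it equals $\cL(\cK)$.

We use three standard results. Schur's theorem states that $\diag(\bX)\prec\bl(\bX)$. Cauchy interlacing states that a principal submatrix $\bY$ of order $k$ satisfies $\lambda_i(\bX)\geq\lambda_i(\bY)\geq\lambda_{i+n-k}(\bX)$; see \cite{HJ} for both. Finally, $\langle\bC,\bX\rangle\leq\bl(\bC)^\top\bl(\bX)$, with equality if and only if one orthogonal conjugation takes $\bC$ to $\Diag(\bl(\bC))$ and $\bX$ to $\Diag(\bl(\bX))$ \cite{Theobald}. We also sum by parts: if the entries of $\bh$ add to zero, then
\begin{equation}\label{eqn:abel}
\bc^\top\bh=\sum_{k=1}^{n-1}(c_k-c_{k+1})(h_1+\cdots+h_k).
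\end{equation}

\begin{fact}\label{fact:hull}
The set $\Pi:=\{\bx\in\R^n \;|\; \bx\prec\bl\text{ for some }\bl\in\cP\}$ is a permutation-invariant polyhedron, and $\cK=\{\bX \;|\; \bl(\bX)\in\Pi\}$. In particular, $\cK$ is closed and $\diag(\bX)\in\Pi$ for all $\bX\in\cK$.
\end{fact}
\begin{proof}
The formula for $\cK$ is Theorem 3.1 of \cite{Zhao}. For ordered $\bl$, the relation $\bx\prec\bl$ is a finite linear system in $(\bx,\bl)$, so $\Pi$ is a projection of a polyhedron. The remaining claims follow from the continuity of $\bl(\cdot)$ and Schur's theorem.
\end{proof}

Sums of largest eigenvalues are semidefinite representable \cite{BN}, and hence so is $\cK$. For $\bC\in\Symn$, let $\cK_{\bC}$ be the possibly empty set of maximizers of $\langle\bC,\cdot\rangle$ over $\cK$. Note that $\cK_{\bm0}=\cK$.

\begin{fact}\label{fact:diag}
If $\bX\in\cK_{\bC}$, then one orthogonal conjugation makes both $\bC$ and $\bX$ diagonal with diagonals in $\R^n_{\geq}$.
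\end{fact}
\begin{proof}
Some conjugate of $\bX$ has inner product $\bl(\bC)^\top\bl(\bX)$ with $\bC$, and this conjugate lies in $\cK$. Thus $\bX$ attains equality in the trace inequality above.
\end{proof}

\begin{assumption}\label{as:one}
There is a non-scalar $\bC\in\Symn$ such that $\langle\bC,\cdot\rangle$ is bounded above on $\cS$.
\end{assumption}

Since $\cK$ is closed and convex, the assumption fails only when $\cK$ consists of all matrices whose trace lies in some interval. We use it in the following form.

\begin{fact}\label{fact:exit}
Under Assumption \ref{as:one}, if $\bX\in\cK$ and $\bH\neq\bm0$ has trace zero, then there is a largest $t\geq0$ with $\bX+t\bH\in\cK$.
\end{fact}
\begin{proof}
The first $n-1$ partial sums of $\bl(\bH)$ are positive, so \eqref{eqn:abel} gives $\bl(\bC)^\top\bl(\bH)>0$ for the matrix $\bC$ of the assumption. Hence some conjugate $\bC'$ of $\bC$ has $\langle\bC',\bH\rangle>0$. The function $\langle\bC',\cdot\rangle$ is bounded above on the closed set $\cK$, and the claim follows.
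\end{proof}

Next we measure the degeneracy of a cost matrix. Suppose the distinct eigenvalues of $\bC$ have multiplicities $n_1,\ldots,n_s$. Let $\cT_{\bC}$ be the space of symmetric matrices which commute with $\bC$ and have trace zero on each eigenspace of $\bC$, and put
\[
w(\bC):=\dim\cT_{\bC}=\sum_{j=1}^s\left[\binom{n_j+1}{2}-1\right].
\]
Splitting a multiplicity $k+l$ into $k$ and $l$ lowers $w$ by $kl+1$. In particular $w(\bC)\leq N-1$, with equality only for scalar $\bC$. Since $\cT_{\bC}$ is orthogonal to $\bC$,
\begin{equation}\label{eqn:stay}
\cK\cap(\bX+\cT_{\bC})\subseteq\cK_{\bC}\quad\text{whenever }\bX\in\cK_{\bC}.
\end{equation}

For $\bc\in\R^n_{\geq}$ we abbreviate $w(\bc):=w(\Diag(\bc))$ and $\cT_{\bc}:=\cT_{\Diag(\bc)}$. The {\it blocks} of $\bc$ are the maximal sets of indices on which it is constant. Let $\bE_{\bc}$ be the linear map which replaces the entries of a vector on each block by their mean. This map preserves $\R^n_{\geq}$, and $\bE_{\bc}\bx\prec\bx$.

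\begin{definition}
A vector $\bc\in\R^n_{\geq}$ is {\rm revealing} if the linear program $\max\{\bc^\top\bl \;|\; \bl\in\cP\}$ has an optimal solution $\bl^*$ with $\bE_{\bc}\bl^*\notin\cP$. We define
\[
d=d(\bA,\bb):=\min\{w(\bc) \;|\; \bc\text{ is revealing}\},
\]
with $d=\infty$ if no vector is revealing.
\end{definition}

A vector without ties has $\bE_{\bc}=\bI$, so $d\geq2$. We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{as:one} holds. If $d=N-1$ and $\cS$ contains no scalar matrix, then $\tau(\bA,\bb)=N-2$. In every other case,
\[
\tau(\bA,\bb)=d(\bA,\bb).
\]
\end{theorem}

\begin{example}\label{ex:four}
Let $\bu=(3,1,-1,-3)$ and
\[
\cS=\{\bX\in\cS^{4\times4} \;|\; \bl(\bX)\prec\bu,\;\; \lambda_1(\bX)-\lambda_4(\bX)\geq5\}.
\]
By \eqref{eqn:abel}, $\bu$ is optimal for each $\bc\in\R^4_{\geq}$, and every optimal $\bl^*$ has $\bE_{\bc}\bl^*=\bE_{\bc}\bu$. A single tie produces $(2,2,-1,-3)$, $(3,0,0,-3)$ or $(3,1,-2,-2)$, all of which are feasible. Two blocks of size two produce the infeasible vector $(2,2,-2,-2)$. All other patterns have $w\geq5$. Therefore every image of $\cS$ in $\R^4$ is convex, and some image in $\R^5$ is not.
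\end{example}

\section{Measurements with a Non-Convex Image}\label{sec:upper}
We begin with the upper bound, which does not need Assumption \ref{as:one}. Given a revealing vector, we spend $w(\bc)$ equations to make each diagonal block a scalar matrix. One further measurement then distinguishes $\cK$ from $\cS$.

\begin{theorem}\label{thm:upper}
If $\bc$ is revealing, then there exist $\bm v\in\R^n$ and $\bar{\bX}\in\cK\cap\cT_{\bc}^\perp$ such that
\[
\sup\left\{\bm v^\top\diag(\bX) \;|\; \bX\in\cS\cap\cT_{\bc}^\perp\right\}<\bm v^\top\diag(\bar{\bX}).
\]
Consequently, $\tau\leq d$.
\end{theorem}
\begin{proof}
Choose an optimal $\bl^*$ with $\bmu:=\bE_{\bc}\bl^*\notin\cP$, and set $\bar{\bX}:=\Diag(\bmu)\in\cK\cap\cT_{\bc}^\perp$. Because $\bmu$ is ordered, it violates some row $\ba^\top\bl\leq\beta$ of the system $\bA\bl\leq\bb$. Let the blocks of $\bc$ end at $k_1<\cdots<k_s=n$, and put $k_0=0$. Define $\alpha:=\sum_i(a_{\max}-a_i)$, where $a_{\max}=\max_i a_i$. Take $\kappa\geq0$ with $\kappa(c_{k_j}-c_{k_j+1})\geq\alpha$ for all $j<s$, and let $\bm v:=\ba+\kappa\bc$.

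Fix $\bX\in\cS\cap\cT_{\bc}^\perp$, so that each diagonal block of $\bX$ is scalar. Write $\bx=\diag(\bX)$, $\bl=\bl(\bX)$ and
\[
\sigma_j:=\sum_{i\leq k_j}(\lambda_i-x_i),\qquad \sigma:=\max_j\sigma_j.
\]
Schur's theorem gives $\sigma_j\geq0$ and $\sigma_s=0$. We claim that
\begin{equation}\label{eqn:close}
\lambda_i-x_i\leq\sigma\quad\text{for every }i.
\end{equation}
Let $k_{j-1}<i\leq k_j$, and let $\bY$ be the leading principal submatrix of order $k_j$. By interlacing, the numbers $\lambda_r-\lambda_r(\bY)$ with $r\leq k_j$ are non-negative. Their sum is $\sigma_j$, so $\lambda_i\leq\lambda_i(\bY)+\sigma_j$. The last diagonal block of $\bY$ is $x_i\bI$, and a second use of interlacing gives $\lambda_i(\bY)\leq\lambda_{k_{j-1}+1}(\bY)\leq x_i$. This proves \eqref{eqn:close}.

The entries of $\bl-\bx$ add to zero. Thus \eqref{eqn:close} and \eqref{eqn:abel} yield, respectively,
\[
\ba^\top(\bl-\bx)=-\sum_i(a_{\max}-a_i)(\lambda_i-x_i)\geq-\alpha\sigma,
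\qquad
\kappa\bc^\top(\bl-\bx)\geq\alpha\sum_{j<s}\sigma_j\geq\alpha\sigma.
\]
Adding these and using $\bc^\top\bl^*=\bc^\top\bmu$, we find
\[
\bm v^\top\bx\leq\bm v^\top\bl\leq\beta+\kappa\bc^\top\bl^*<\bm v^\top\bmu.
\]
This is the stated inequality. If $\cL$ records the orthogonal projection onto $\cT_{\bc}$ together with $\bm v^\top\diag(\cdot)$, then $\cL(\bar{\bX})\in\cL(\cK)\setminus\cL(\cS)$. Hence $\tau\leq w(\bc)$.
\end{proof}

\section{Rounding into the Eigenvalue Constraint Set}\label{sec:round}
Assumption \ref{as:one} is in force in this section and the next. For the lower bound, we move a point of $\cK$, without changing its measurements, until it maximizes a cost of small degeneracy. Call $\bX\in\cK_{\bC}$ {\it free for} $\bC$ if $\bX+\bH\in\cK$ for all sufficiently small $\bH\in\cT_{\bC}$. At a point which is not free, a tie in the cost can be broken.

\begin{lemma}\label{lem:split}
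If $\bX\in\cK_{\bC}$ is not free for $\bC$, then $\bX\in\cK_{\bC'}$ for some $\bC'$ which has more distinct eigenvalues than $\bC$ and satisfies $w(\bC')<w(\bC)$.
\end{lemma}
\begin{proof}
By Fact \ref{fact:diag}, assume $\bC=\Diag(\bc)$ and $\bX=\Diag(\bx)$ with $\bc,\bx\in\R^n_{\geq}$. Fix a finite system of inequalities describing $\Pi$.

Suppose every inequality active at $\bx$ has a normal which is constant on each block of $\bc$. For $\bH\in\cT_{\bc}$, the matrix $\bX+\bH$ is block diagonal. List its eigenvalues block by block, in descending order within each block, and call the resulting vector $\bx+\bh$. Then $\bh$ sums to zero on each block, and $\bh\to\bm0$ as $\bH\to\bm0$. The active inequalities remain tight, and the others remain valid when $\bH$ is small. By Fact \ref{fact:hull}, $\bX$ is free, contrary to hypothesis.

Therefore some active normal $\ba$ is non-constant on a block. Since $\diag(\cK)\subseteq\Pi$, the matrix $\bX$ maximizes $\langle\Diag(\ba),\cdot\rangle$ over $\cK$. It follows that $\bX\in\cK_{\bC'}$ for $\bC'=\Diag(\bc+\epsilon\ba)$ and any $\epsilon>0$. For small $\epsilon$, this perturbation splits at least one block and merges none.
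\end{proof}

The definition of $d$ tests only averaged optimal solutions. The next result shows that these points control the entire optimal face.

\begin{theorem}\label{thm:faces}
If $w(\bC)<d$, then $\cK_{\bC}\subseteq\cS$.
\end{theorem}
\begin{proof}
We use strong induction on $w(\bC)$. Let $\bX\in\cK_{\bC}$, and assume again that $\bC=\Diag(\bc)$ and $\bX=\Diag(\bx)$ with $\bc,\bx\in\R^n_{\geq}$. Fact \ref{fact:hull} provides $\bl\in\cP$ with $\bx\prec\bl$. For every $\bl'\in\cP$, the optimality of $\bX$ and \eqref{eqn:abel} give
\[
\bc^\top\bl'\leq\bc^\top\bx\leq\bc^\top\bl.
\]
Thus $\bl$ solves the linear program and $\bc^\top(\bl-\bx)=0$. By \eqref{eqn:abel}, the partial sums of $\bl$ and $\bx$ agree at the end of each block. Since $\bc$ is not revealing,
\[
\bmu:=\bE_{\bc}\bx=\bE_{\bc}\bl\in\cP.
\]
If $\bx=\bmu$, we are done. This covers the case $w(\bC)=0$.

Otherwise $\Diag(\bx-\bmu)$ is a non-zero element of $\cT_{\bc}$. By Fact \ref{fact:exit}, there is a largest $t\geq1$ such that $\bz:=\bmu+t(\bx-\bmu)$ satisfies $\Diag(\bz)\in\cK$. This matrix belongs to $\cK_{\bC}$ by \eqref{eqn:stay}, and it is not free for $\bC$. Lemma \ref{lem:split} and the induction hypothesis give $\Diag(\bz)\in\cS$.

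The vector $\bz$ is ordered within each block because $\bx$ is. It is also ordered across blocks, since otherwise exchanging two entries would increase $\bc^\top\bz$ and contradict $\Diag(\bz)\in\cK_{\bC}$. Hence $\bz\in\cP$. As $\bx$ lies between $\bmu$ and $\bz$, we conclude that $\bx\in\cP$.
\end{proof}

These two results settle the case of a linear objective. For a linear map $\cL:\Symn\to\R^q$, consider the generalized semidefinite program of \cite{GLZ2},
\begin{equation}\label{eqn:gsdp}
\inf\left\{\langle\bC_0,\bX\rangle \;|\; \cL(\bX)=\by,\;\; \bX\in\cS\right\}.
\end{equation}
Its {\it relaxation} replaces $\cS$ by $\cK$. An infeasible problem has value $+\infty$. Algorithm \ref{alg:round} rounds feasible points of the relaxation.

\begin{algorithm}[h]
\caption{Rounding by Breaking Ties}\label{alg:round}
\begin{algorithmic}[1]
\Require $\bX\in\cK$ with $\cL(\bX)=\by$
\State $\bC\gets\bm0$
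\While{$w(\bC)>q$}
\State Choose $\bH\in\cT_{\bC}\setminus\{\bm0\}$ with $\cL(\bH)=\bm0$ and $\langle\bC_0,\bH\rangle\leq0$
\State $\bX\gets\bX+t\bH$, where $t\geq0$ is maximal subject to $\bX+t\bH\in\cK$
\State Replace $\bC$ by the matrix $\bC'$ of Lemma \ref{lem:split}
\EndWhile
\State \textbf{Return} $\bX$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sdp}
Problem \eqref{eqn:gsdp} and its relaxation have equal values for all $\bC_0$, $\cL$ and $\by$ if and only if $q<d$. In that case, Algorithm \ref{alg:round} returns a feasible point of \eqref{eqn:gsdp} within $n-1$ iterations and does not increase the objective.
\end{theorem}
\begin{proof}
The direction $\bH$ exists because $\dim\cT_{\bC}>q$ and its sign can be reversed. The step $t$ exists by Fact \ref{fact:exit}. The new point lies in $\cK_{\bC}$ by \eqref{eqn:stay} and is not free, so Lemma \ref{lem:split} applies. Each iteration increases the number of distinct eigenvalues of $\bC$, which bounds the number of iterations by $n-1$. On termination, $\bX\in\cK_{\bC}$ and $w(\bC)\leq q$. If $q<d$, Theorem \ref{thm:faces} gives $\bX\in\cS$. If $q\geq d$, Theorem \ref{thm:upper} supplies an instance with a gap, after padding with trivial equations.
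\end{proof}

\section{The Last Measurement}\label{sec:last}
Theorem \ref{thm:sdp} with $\bC_0=\bm0$ gives $\tau\geq d-1$. With $d$ measurements the rounding can stall, because $\cL$ may be injective on $\cT_{\bC}$. We escape by rotating $\bC$. The following lemma shows that injectivity cannot survive every rotation.

\begin{lemma}\label{lem:top}
Let $p=w(\bC)$ satisfy $1\leq p\leq N-2$, and let $\cL:\Symn\to\R^p$ be linear. Then there is $\bQ\in SO(n)$ such that $\cL$ is not injective on $\bQ\cT_{\bC}\bQ^\top$.
\end{lemma}
\begin{proof}
Suppose that $\cL$ maps every $\bQ\cT_{\bC}\bQ^\top$ bijectively onto $\R^p$. The bounds on $p$ imply that $\bC$ has an eigenspace of dimension $k\geq2$ and another of dimension $l\geq1$. Choose an orthonormal eigenbasis in which these two come first. Let $\cZ$ be the space of trace-zero symmetric matrices supported on the leading block of order $k+l$. Then $\cT_{\bC}=\cT'\oplus\cT''$, where $\cT'=\cT_{\bC}\cap\cZ$ and $\cT''$ is supported on the remaining eigenspaces. Define
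\[
\cV:=\{\bH\in\cZ \;|\; \cL(\bH)\in\cL(\cT'')\}.
\]
A rotation $\bQ\in SO(k+l)$ of the leading coordinates preserves $\cZ$ and fixes $\cT''$. Our supposition therefore gives
\begin{equation}\label{eqn:complement}
\cZ=\cV\oplus\bQ\cT'\bQ^\top\quad\text{for all }\bQ\in SO(k+l).
\end{equation}

Let $\cM\subset\cZ$ be the orbit of $\bM_0:=l\bI_k\oplus(-k\bI_l)$ under these rotations. It is a copy of the Grassmannian of $k$-planes in $\R^{k+l}$, a compact connected manifold of dimension $kl$. The orthogonal complement of $\cT'$ in $\cZ$ consists of the matrices
\[
t\bM_0+\begin{pmatrix}\bm0&\bB\\ \bB^\top&\bm0\end{pmatrix},\qquad t\in\R,\;\; \bB\in\R^{k\times l},
\]
and the second term ranges over the tangent space $T_{\bM_0}\cM$. Consequently, at $\bM=\bQ\bM_0\bQ^\top$, the orthogonal complement of $\bQ\cT'\bQ^\top$ in $\cZ$ is $\R\bM\oplus T_{\bM}\cM$. By \eqref{eqn:complement}, $\dim\cV=kl+1$.

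Let $\pi$ be the orthogonal projection of $\cZ$ onto $\cV$. An element of $\R\bM\oplus T_{\bM}\cM$ annihilated by $\pi$ is orthogonal to both summands in \eqref{eqn:complement}, so it is zero. Thus $\pi$ is injective on this space. It follows that
\[
\phi(\bM):=\pi(\bM)/\|\pi(\bM)\|_F
\]
is a well-defined map from $\cM$ to the unit sphere of $\cV$, and that its differential is injective everywhere. The two manifolds are compact, connected and of equal dimension, so $\phi$ is a covering map. The sphere is simply connected because $kl\geq2$. Hence $\phi$ is a homeomorphism and $\cM$ is simply connected. This is impossible, since the oriented Grassmannian $SO(k+l)/(SO(k)\times SO(l))$ is a connected double cover of $\cM$.
\end{proof}

\begin{lemma}\label{lem:min}
Let $\cL$ be linear, let $\by\in\cL(\cK)$, and let $\bC$ minimize $w(\bC)$ subject to $\by\in\cL(\cK_{\bC})$. Then every $\bX\in\cK_{\bC}$ with $\cL(\bX)=\by$ is free for $\bC$, and $\cL$ is injective on $\cT_{\bC}$.
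\end{lemma}
\begin{proof}
The first claim follows from Lemma \ref{lem:split} and minimality. If $\bH\in\cT_{\bC}\setminus\{\bm0\}$ satisfied $\cL(\bH)=\bm0$, then the last point of $\cK$ on the ray $\bX+t\bH$ would contradict the first claim.
\end{proof}

We now extend the improvement of \cite{AP,Bar01} from positive semidefinite matrices to the hull $\cK$.

\begin{theorem}\label{thm:gain}
Let $1\leq p\leq N-2$ and let $\cL:\Symn\to\R^p$ be linear. Every $\by\in\cL(\cK)$ belongs to $\cL(\cK_{\bC})$ for some $\bC$ with $w(\bC)\leq p-1$.
\end{theorem}
\begin{proof}
Choose $\bC$ and $\bX$ as in Lemma \ref{lem:min}. Injectivity gives $w(\bC)\leq p$, and we suppose equality holds. The set $\mathcal F:=\cK\cap(\bX+\cT_{\bC})$ is closed and convex, and it contains no ray by Fact \ref{fact:exit}. It is therefore compact. Write $\cL_{\bQ}(\bY):=\cL(\bQ\bY\bQ^\top)$ and
\[
\mathcal U:=\{\bQ\in SO(n) \;|\; \by\in\cL_{\bQ}(\mathcal F)\}.
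\]
This set contains $\bI$, and it is closed because $\mathcal F$ is compact.

We show that $\mathcal U$ is open. Let $\bQ\in\mathcal U$, with $\cL_{\bQ}(\bY)=\by$ and $\bY\in\mathcal F$. By \eqref{eqn:stay}, $\bQ\bY\bQ^\top\in\cK_{\bQ\bC\bQ^\top}$, so $\bQ\bC\bQ^\top$ is another minimizer in Lemma \ref{lem:min}. That lemma shows that $\bY$ is interior to $\mathcal F$ relative to $\bX+\cT_{\bC}$, and that $\cL_{\bQ}$ maps this $p$-dimensional affine space bijectively onto $\R^p$. The bijection persists under small changes of $\bQ$, and the preimage of $\by$ moves continuously. It therefore remains in $\mathcal F$.

Since $SO(n)$ is connected, $\mathcal U=SO(n)$. But then $\cL_{\bQ}$ is injective on $\cT_{\bC}$ for every $\bQ$, which contradicts Lemma \ref{lem:top}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $d=\infty$, Theorem \ref{thm:faces} with $\bC=\bm0$ gives $\cS=\cK$, so $\tau=\infty$. Let $d$ be finite. Theorems \ref{thm:gain} and \ref{thm:faces} give $\cL(\cK)=\cL(\cS)$ for $p=\min\{d,N-2\}$. Together with Theorem \ref{thm:upper}, this yields
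\[
\min\{d,N-2\}\leq\tau\leq d.
\]
Only the case $d=N-1$ remains.

Suppose first that $\cS$ contains no scalar matrix. By Fact \ref{fact:hull}, $\cK$ does contain one. The projection $\cL$ onto the trace-zero matrices therefore has $\bm0\in\cL(\cK)\setminus\cL(\cS)$, and $\tau=N-2$.

Suppose instead that $\gamma\bI\in\cS$. Assume for contradiction that $\by\in\cL(\cK)\setminus\cL(\cS)$ for some $\cL:\Symn\to\R^{N-1}$. By Theorem \ref{thm:faces}, $\bC=\bm0$ is a minimizer in Lemma \ref{lem:min}. Hence $\cL$ is bijective on the trace-zero matrices, and $\cL^{-1}(\by)$ is a line $\bX(s)$ parameterized by its trace $s$. Each point of $\cK$ on this line is free for $\bm0$. Choose $s$ closest to $n\gamma$ subject to $\bX(s)\in\cK$, and define the trace-zero matrix $\bH:=\bX(n\gamma)-\gamma\bI$. For small $\epsilon>0$,
\[
\bX\big((1-\epsilon)s+\epsilon n\gamma\big)=(1-\epsilon)\Big(\bX(s)+\frac{\epsilon}{1-\epsilon}\bH\Big)+\epsilon\gamma\bI\in\cK.
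\]
This forces $s=n\gamma$. Thus $\gamma\bI+\bH\in\cK\setminus\cS$, and in particular $\bH\neq\bm0$. Let $t\geq1$ be maximal with $\gamma\bI+t\bH\in\cK$. This point is not free for $\bm0$, so it lies in $\cS$ by Lemma \ref{lem:split} and Theorem \ref{thm:faces}. The ordered spectrum of $\gamma\bI+\bH$ is a convex combination of those of $\gamma\bI$ and $\gamma\bI+t\bH$. Hence $\gamma\bI+\bH\in\cS$, a contradiction. We conclude that $\tau=N-1$.
\end{proof}

\section{Evaluating the Threshold}\label{sec:eval}
\subsection{Classical Constraints and Their Variants}
The known convexity theorems now reduce to short calculations with linear programs.

\begin{example}[Prescribed spectrum]
If $\cP$ is a single non-constant vector, then one tie placed at two unequal adjacent entries is revealing, and $d=2$. Therefore $\tau=2$ for $n\geq3$, as in \cite{Brickman,AT84}. For $n=2$ the exceptional case applies and $\tau=1$.
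\end{example}

\begin{example}[Approximate low rank]
For $1\leq k<n$ and $\delta\geq0$, consider the relaxed rank constraint of \cite{GLZ},
\[
\lambda_i(\bX)\in[0,\delta],\qquad i=k+1,\ldots,n.
\]
The linear program is bounded only if $c_1\leq0$. Its solutions are then the feasible vectors supported on the zero entries of $\bc$. Averaging preserves feasibility if there are at most $k$ such entries. If there are more, it fails for a large multiple of $(1,0,\ldots,0)$. Since $\bm0\in\cS$,
\[
\tau=d=\binom{k+2}{2}-1=\frac{k(k+3)}{2}\qquad\text{for every }\delta\geq0.
\]
The case $\delta=0$ is the result of \cite{Dines,Bar95,Pataki}. Enlarging the set through $\delta$ gains no measurements.

Now add $\Tr(\bX)=1$, with $\delta<1/(k+1)$. The optimal solutions are the feasible vectors supported on the first block of $\bc$, so $\bc$ is revealing exactly when this block has more than $k$ entries. The threshold is unchanged for $n\geq k+2$ and drops by one for $n=k+1$. For $\delta=0$ this recovers \cite{AP}.

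If we add $\lambda_1(\bX)\leq1$ instead, with $\delta<1$, the outcome is very different. A positive cost whose only tie is $c_k=c_{k+1}$ has the solution $(1,\ldots,1,\delta,\ldots,\delta)$ with $k$ ones, and it is revealing. Thus $\tau=2$ regardless of $k$.
\end{example}

\subsection{Possible Values and Complexity}
\begin{theorem}\label{thm:values}
Under Assumption \ref{as:one}, if every linear image of $\cS$ in $\R^3$ is convex, then so is every linear image in $\R^4$. Each positive integer other than three is the threshold of some bounded eigenvalue constraint set.
\end{theorem}
\begin{proof}
A finite $d$ is a sum of numbers from $2,5,9,\ldots$, and $N-2$ belongs to $1,4,8,\ldots$. Neither can equal three, which proves the first claim.

The value one occurred above. Any other $D\neq3$ is a sum of twos and fives, so $D=w(\bc)$ for some $n$ and some non-constant $\bc\in\R^n_{\geq}$. In particular $D<N-1$. Let $\bu=(n,n-1,\ldots,1)$ and take the polytope
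\[
\cP:=\conv\{\bE_{\bc'}\bu \;|\; \bc'\in\R^n_{\geq},\;\; w(\bc')<D\}.
\]
Its points are majorized by $\bu\in\cP$. As in Example \ref{ex:four}, a vector $\bc'$ is revealing if and only if $\bE_{\bc'}\bu\notin\cP$, so $d\geq D$. A convex combination of ordered vectors has a tie only if every vector with positive weight has that tie. Moreover, $\bE_{\bc'}\bu$ has exactly the ties of $\bc'$. Thus $\bE_{\bc}\bu\in\cP$ would require some $\bc'$ with $w(\bc')<D$ to have all the ties of $\bc$, which is impossible. Hence $\tau=d=D$.
\end{proof}

The definition of $\tau$ quantifies over all real linear maps, but Theorem \ref{thm:main} replaces these by short rational certificates. The certificates can nevertheless be hard to find. The next theorem is proved in the Appendix.

\begin{theorem}\label{thm:hard}
Let $\bA$ and $\bb$ be rational, with $\cP$ non-empty and bounded. Whether $\cS$ is convex can be decided in polynomial time. Given also $p$, deciding whether $\tau(\bA,\bb)\geq p$ is coNP-complete, and it remains so for $p=3$.
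\end{theorem}

\subsection{The Role of Assumption \ref{as:one}}
When the convex hull restricts only the trace, the threshold can depend on the arithmetic of $n$. Write $k$ as an odd multiple of $2^{4i+j}$ with $0\leq j\leq3$. The Radon--Hurwitz number of $k$ is $\rho(k):=8i+2^j$. The following result, also proved in the Appendix, shows that Assumption \ref{as:one} cannot be removed.

\begin{theorem}\label{thm:rh}
Let $n=2k\geq4$, and let $\cS$ be defined by the single inequality
\[
2\big(\lambda_k(\bX)-\lambda_{k+1}(\bX)\big)\leq\lambda_1(\bX)-\lambda_n(\bX).
\]
Then $d=\infty$, whereas $\tau=N-2-\rho(k)$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}
Under Assumption \ref{as:one}, a single integer $d(\bA,\bb)$ governs the hidden convexity of an eigenvalue constraint set. The convex hull relaxation of a linear objective is always exact with fewer than $d$ affine equations. Apart from one explicit exception, all images in $\R^d$ are convex. Neither count can be improved for any such set.

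Three questions remain open. First, Theorem \ref{thm:rh} evaluates one family outside Assumption \ref{as:one}, but we have no general formula there. Second, the proof of Lemma \ref{lem:top} is not constructive. With exactly $d$ equations we can decide feasibility from the relaxation in the non-exceptional case, but we do not give a method for recovering a feasible matrix. Third, the same question can be posed for linear inequalities on the singular values of a rectangular matrix.

\section{Appendix}
\subsection{Proof of Theorem \ref{thm:hard}}
By Fact \ref{fact:hull}, $\cS$ is convex if and only if $\bA\bx\leq\bb$ holds whenever $\bx\in\R^n_{\geq}$, $\bl\in\cP$ and $\bx\prec\bl$. For ordered vectors, majorization consists of $n$ linear conditions. The test therefore takes $m$ linear programs of polynomial size.

\medskip\noindent{\bf Membership in coNP.}
By Theorem \ref{thm:main}, $\tau<p$ holds exactly when either
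\begin{enumerate}
\item $p\geq N-1$ and $\cS$ contains no scalar matrix, or
\item some revealing $\bc$ has $w(\bc)<p$.
\end{enumerate}
The first condition can be checked by linear programming. In the second, the offending solution $\bl^*$ may be taken to be a vertex of $\cP$, because $\bE_{\bc}$ is linear and $\cP$ is a polytope. The certificate consists of this vertex and the block pattern. The verifier computes $w$ and checks that the averaged vertex is infeasible. It then uses a linear program to find, in the cone generated by the active normals of $\cP$ at $\bl^*$, a vector which is constant on each block and drops by at least one between consecutive blocks.

\medskip\noindent{\bf Hardness.}
Take a Boolean formula in conjunctive normal form with $v\geq1$ variables and $r\geq1$ non-empty clauses, and set $n=2v+r+2$. Label the $2v$ literals and the $r$ clauses by $2,\ldots,n-1$, and let $J$ be the set of clause labels. Form a graph by joining each literal to its negation and each clause to its literals. We use the affine coordinates $z_k:=\sum_{i\leq k}(\lambda_i+3i)$, with $z_0=0$, in which
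\begin{equation}\label{eqn:gap}
\lambda_k-\lambda_{k+1}=3+2z_k-z_{k-1}-z_{k+1}.
\end{equation}
Let $\cP$ consist of the ordered vectors satisfying
\begin{gather}
z_n=0,\qquad z_k\leq1\;\;(1\leq k<n),\qquad z_i+z_j\leq1\;\;\text{for each edge }ij,\label{eqn:pack}\\
n^3(\lambda_1-\lambda_2)\geq\frac12-\sum_{j\in J}z_j.\label{eqn:cut}
\end{gather}
For an ordered vector, the mean of the first $k$ entries is at least the overall mean. With $z_n=0$ this gives $z_k\geq-3k(n-k)/2\geq-n^2$. Hence $\cP$ is bounded, and the right side of \eqref{eqn:cut} is at most $n^3$. From \eqref{eqn:gap} we obtain two facts.
\begin{enumerate}
\item[(a)] An ordered vector satisfying \eqref{eqn:pack} and $z_1\geq0$ has $\lambda_1-\lambda_2\geq2$, so it lies in $\cP$.
\item[(b)] Every $\bz\geq\bm0$ satisfying \eqref{eqn:pack} corresponds to an ordered vector, which lies in $\cP$ by (a). In particular, $\cP\neq\emptyset$.
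\end{enumerate}

We claim that $d=2$ if and only if the formula is satisfiable. For $\bc\in\R^n_{\geq}$, put $g_i:=c_i-c_{i+1}\geq0$. By \eqref{eqn:abel}, $\bc^\top\bl$ equals $\sum_{i<n}g_iz_i$ up to a constant. We have $w(\bc)=2$ exactly when a single $g_k$ vanishes. Then $\bE_{\bc}$ changes only the coordinate $z_k$ and does not increase it, so $\bE_{\bc}$ preserves \eqref{eqn:pack}.

Let $\bz$ be optimal for such a cost. Its positive part $\bz^+$ satisfies \eqref{eqn:pack} and is feasible by (b). Therefore $z_i\geq0$ for all $i\neq k$, and $\bz^+$ is also optimal. If $k\geq2$, the averaged solution is feasible by (a). If $k=1$, the averaged solution has $\lambda_1=\lambda_2$, so it is infeasible precisely when
\begin{equation}\label{eqn:small}
\sum_{j\in J}z_j<\frac12.
\end{equation}

Suppose $k=1$ and \eqref{eqn:small} holds. Every clause $j$ then has $0\leq z_j<1/2$. Some edge at $j$ must be tight, since otherwise (b) would allow us to increase the $j$-th coordinate of $\bz^+$. Hence each clause contains a literal of value greater than $1/2$. No two such literals are complementary, and setting them true satisfies the formula.

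Conversely, let $\bz$ be the indicator vector of the true literals in a satisfying assignment. It is feasible by (b) and satisfies \eqref{eqn:small}. Put $g_1=0$. For $2\leq i<n$, let $g_i$ be the number of edges at $i$ which are tight at $\bz$; this number is positive. The resulting objective is the sum of the left sides of the tight edge constraints, so $\bz$ is optimal. The corresponding $\bc$ is revealing and has $w(\bc)=2$.

This proves the claim. Since $n\geq5$, Theorem \ref{thm:main} shows that $\tau\geq3$ exactly when the formula is unsatisfiable. \qed

\subsection{Proof of Theorem \ref{thm:rh}}
We need two classical results; see \cite{Adams,ALP,FRS}.
\begin{enumerate}
\item[(i)] (Hurwitz and Radon.) There is a $\rho(k)$-dimensional space of real $k$-by-$k$ matrices, each a multiple of an orthogonal matrix. There is also a linear map $\bm J:\R^7\to\R^{8\times8}$ with $\bm J(\by)$ skew-symmetric and $\bm J(\by)^2=-\|\by\|^2\bI$.
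\item[(ii)] (Adams.) If there is an odd continuous map from the unit sphere of $\R^r$ to the invertible real matrices of order $\ell$, then $r\leq\rho(\ell)$.
\end{enumerate}
For (ii), note that such a map trivializes the sum of $\ell$ copies of the tautological line bundle over $\R\mathrm{P}^{r-1}$. Adams's computation of the real $K$-theory of this space \cite{Adams} allows this only for $r\leq\rho(\ell)$.

Since $k\geq2$, the set $\cS$ contains every symmetric matrix of rank at most one, so $\cK=\Symn$. The linear program is bounded only for $\bc=\bm0$, and all scalar matrices are feasible. Hence $d=\infty$. Moreover, because $\cK=\Symn$, the number $\tau+1$ is the least codimension of a non-empty affine subspace disjoint from $\cS$. We must show that the largest dimension of such a subspace is $\rho(k)+1$.

Let $t$ range over $\R$ and $\bB$ over the space in (i). The matrices
\[
t\bI+\begin{pmatrix}\bI_k&\bB\\ \bB^\top&-\bI_k\end{pmatrix}
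\]
have eigenvalues $t\pm\sqrt{1+\|\bB\|_2^2}$, each of multiplicity $k$. They form an affine subspace of dimension $\rho(k)+1$ which misses $\cS$.

Conversely, suppose $\bX_0+\cV$ misses $\cS$. Since $\cS$ is invariant under adding scalar matrices, we may enlarge $\cV$ to contain $\bI$. Since $\bm0\in\cS$, we have $\bX_0\notin\cV$. The space $\cW$ of trace-zero matrices in $\R\bX_0+\cV$ thus has the same dimension as $\cV$. The continuous function
\[
g(\bX):=2\big(\lambda_k(\bX)-\lambda_{k+1}(\bX)\big)-\big(\lambda_1(\bX)-\lambda_n(\bX)\big)
\]
satisfies $g(t\bX)=|t|g(\bX)$ for all real $t$ and is positive on $\bX_0+\cV$. It is therefore non-negative on $\R\bX_0+\cV$. A non-zero $\bX\in\cW$ is not scalar, so it has $\lambda_k(\bX)>\lambda_{k+1}(\bX)$. Consequently
\[
\bm F(\bX):=\bX-\tfrac12\big(\lambda_k(\bX)+\lambda_{k+1}(\bX)\big)\bI
\]
is odd and continuous, and it is invertible for every non-zero $\bX\in\cW$.

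We finish with a device of Adams, Lax and Phillips \cite{ALP}. Consider the odd continuous map
\[
(\bX,\by)\mapsto\bm F(\bX)\otimes\bI_8+\bI_n\otimes\bm J(\by)
\]
on $\cW\times\R^7$. Its values have order $16k$ and eigenvalues $\lambda_j(\bm F(\bX))\pm\sqrt{-1}\,\|\by\|$, so they are invertible away from the origin. By (ii),
\[
\dim\cW+7\leq\rho(16k)=\rho(k)+8,
\]
and hence $\dim\cV\leq\rho(k)+1$. \qed

\end{document}
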